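\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dv}{\operatorname{div}_{\pi}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Stable Mass Transportation without Density Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu, Lin and Feng stabilize the density $\rho$ of a deterministic ensemble by feeding back $\nabla\ln\rho$. We ask whether the value of $\rho$ at the agent's own state is enough. The closed loop is then a scalar conservation law, which we solve in the entropy sense. We consider control-affine systems satisfying a growth bound, and smooth positive targets $\pi$ that a state feedback keeps stationary. To that feedback we add an explicit, arbitrarily small function of $\rho/\pi$. If the system is driftless, or satisfies the parabolic H\"ormander condition at one point, this static law stabilizes $\pi$ globally in $L^1$ whenever any controller can. In the driftless case the law is smooth. If the H\"ormander condition holds everywhere, a Lipschitz law gives global exponential stability in $L^p(\pi)$, $1<p<\infty$, on compact manifolds, and on noncompact ones under an expansion condition at infinity. This covers all controllable linear systems with assignable Gaussian targets, kinetic models and the unicycle. The Lipschitz law oscillates infinitely often near $\rho=\pi$. On compact manifolds of dimension at least two we show that, under a linear bound on the flux, even a one-sided linearization at $\rho=\pi$ rules out exponential stability.
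\end{abstract}

\section{Introduction}\label{sec:intro}

A basic question in the control of large ensembles is how much each agent must know about the others for the population to settle at a prescribed density $\pi$. For deterministic agents the usual answer is the density together with its gradient. With this information an agent can move away from crowded regions, and the closed loop becomes a diffusion equation \cite{ZHL,ECB}.

Wu, Lin and Feng \cite{WLF} recently carried this idea over to underactuated systems with drift. Their controller contains the score $\nabla\ln\rho$ and reproduces the Fokker-Planck-Kolmogorov equation of a stochastic port-Hamiltonian system. They obtain narrow convergence under a LaSalle-type condition, and exponential convergence for linear systems with Gaussian targets. A footnote to their problem formulation writes the controller as $u(t,x,\rho(t,x))$. Read literally, this asks for more than their construction gives, since no derivative of $\rho$ appears in it. We take it literally and ask whether their ensembles can be stabilized by such \emph{pointwise} feedback.

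The available evidence points to a negative answer. Emerick, Chhatoi and Bamieh \cite{ECB} study pointwise feedback for fully actuated agents in a convex domain. They show that the linearized closed loop is a transport equation, which conserves the $L^1$ norm of the error, and deduce that local exponential stability in $L^p$ is impossible \cite[Proposition 17 and Corollary 18]{ECB}. They also propose that pointwise feedback can stabilize only weakly, through mixing, and not with finite control effort \cite[Heuristic 12]{ECB}. The strong convergence results known to us for gradient-free laws rely on randomness in the agents, either Brownian motion \cite{EB} or Markov jumps \cite{BEB}.

We show that the answer is nevertheless positive. Under pointwise feedback the closed loop is a scalar conservation law, and its shocks dissipate in a way that linearization does not see. We design the flux so that different \emph{levels} of the relative error $\rho/\pi-1$ are transported by different constant inputs. Passing from one level to the next then has the effect of switching the input. In this way a static law has access to the Lie brackets of the system.

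Decay caused by shocks is classical for periodic solutions when the flux does not depend on $x$; see \cite{CF,DV,Panov}. Those results require the flux to be nonlinear in the direction of every Fourier mode. Here the flux depends on $x$ and is nonlinear only in the actuated directions. Moreover, most constants need not be solutions, and the state space may be noncompact. Our proofs borrow three ideas from elsewhere. Letting the surplus move while the deficit waits is the filling scheme of Chacon and Ornstein \cite{CO}. Obtaining a Doeblin bound by varying switching times comes from \cite{BH,BLMZ}. Combining such a bound with a condition at infinity follows the pattern of Harris's theorem \cite{MT}. Log-periodic nonlinearities also replace gradients in extremum seeking \cite{SD}, where they act together with a dither in time.

The paper makes three contributions. The first two concern smooth positive targets that a state feedback keeps stationary, and they assume a growth bound on the vector fields.
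\begin{enumerate}
\item For driftless systems, and for systems satisfying the parabolic H\"ormander condition at one point, we construct a static pointwise law that stabilizes $\pi$ in $L^1$ whenever any controller can (Theorem \ref{thm:main}). In the driftless case the law is $C^\infty$ and no bracket condition is needed.
\item Under the H\"ormander condition everywhere and a condition at infinity, a Lipschitz law is globally exponentially stabilizing in $L^p(\pi)$, $1<p<\infty$ (Theorem \ref{thm:exp}). For linear systems with Gaussian targets this gives the same algebraic criterion as in \cite{WLF}. It also applies to fully actuated agents in smooth bounded domains. Hence, for entropy solutions, the heuristic of \cite{ECB} fails, and their impossibility result does not extend from differentiable to Lipschitz laws.
\item On compact manifolds of dimension at least two, a one-sided linearization at $\rho=\pi$ already prevents exponential stability, for fluxes obeying a linear bound (Theorem \ref{thm:nogo}). Thus a kink cannot replace the oscillation of our law.
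\end{enumerate}

Section \ref{sec:problem} states the problem. Section \ref{sec:law} constructs the feedback and proves asymptotic stability, and Section \ref{sec:exp} treats exponential stability. Section \ref{sec:lin} is devoted to linear systems and Section \ref{sec:examples} to nonlinear examples. Well-posedness is recalled in the Appendix.

\emph{Notations}: We identify $\pi$ with the measure $\pi(x)\dd x$, write $\|\cdot\|_p$ for the norm of $L^p(\pi)$, and put $\dv X=\pi^{-1}\operatorname{div}(\pi X)$. Vector fields act on functions as derivations. We write $a_\pm=\max\{\pm a,0\}$. The standard basis of $\R^m$ is $e_1,\dots,e_m$, and $e_0=0$. The Kullback-Leibler divergence is ${\rm KL}(\rho\|\pi)=\int\rho\ln(\rho/\pi)\dd x$. It is bounded above by $\chi^2(\rho\|\pi)=\|\rho/\pi-1\|_2^2$.

\section{Problem formulation}\label{sec:problem}

Let $M$ be a connected smooth $n$-dimensional manifold without boundary, with a smooth volume ${\rm d}x$. Each agent obeys
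\begin{equation}\label{sys}
\dot x=f(x)+g(x)u,\qquad g=[g_1,\dots,g_m],
\end{equation}
where the vector fields are smooth. The density of the ensemble satisfies
\begin{equation}\label{CE}
\partial_t\rho+\operatorname{div}(\rho(f+gu))=0 .
\end{equation}
We study the following problem.
\begin{quote}
\emph{Given a smooth positive probability density $\pi$, find a static law $u(x,\rho(t,x))$ under which $\rho(t,\cdot)\to\pi$ in $L^1$ from every initial probability density.}
\end{quote}

The target must be an equilibrium, and mass must not escape in finite time. We therefore make two assumptions.

\medskip
\textbf{Assumption A1.} There is a smooth $v:M\to\R^m$ such that $X_0:=f+gv$ satisfies $\dv X_0=0$.

\textbf{Assumption A2.} There is a smooth $W:M\to[0,\infty)$ with compact sublevel sets such that $X_0W,g_1W,\dots,g_mW$ are bounded.
\medskip

For a driftless system, A1 holds for every target with $v=0$ and $X_0=0$. In the setting of \cite{WLF}, one has $\pi\propto e^{-H}$ and a feedback producing the drift $(J-R)\nabla H$, with $J$ skew-symmetric and divergence free and ${\rm Im}\,R\subset{\rm Im}\,g$. If $g$ has constant rank, cancelling $R\nabla H$ gives A1 with $X_0=J\nabla H$. Assumption A2 is automatic on compact manifolds. On $\R^n$ it holds for fields of linear growth, with $W=\ln(1+|x|^2)$.

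Put $z=\rho/\pi-1$. Our controllers have the form
\begin{equation}\label{law}
u=v(x)+\frac{\phi(z)}{1+z},
\end{equation}
where $\phi:\R\to\R^m$ vanishes at $0$ and near $-1$. Then \eqref{CE} becomes
\begin{equation}\label{CL}
\partial_tz+\dv F(x,z)=0,\qquad F(x,\xi)=\xi X_0(x)+g(x)\phi(\xi).
\end{equation}
Solutions form shocks, so we use the standard solution concept of Kruzhkov \cite{Kr}, which is the one selected by vanishing noise.

\begin{defn}\label{def:entropy}
A weak solution $z\in C([0,\infty);L^1(\pi))$ of $\partial_tz+\dv F(x,z)=0$ is an \emph{entropy solution} if for every level $k$ there is a nonnegative Radon measure $\mu_k$ on $(0,\infty)\times M$ such that
\begin{equation}\label{entropy}
\partial_t(z-k)_++\dv\big[\one_{z>k}(F(\cdot,z)-F(\cdot,k))\big]+\one_{z>k}\dv F(\cdot,k)=-\mu_k .
\end{equation}
\end{defn}

\begin{lem}\label{lem:wp}
Assume A1 and A2. Let $\phi$ be Lipschitz with $\phi(0)=\phi(\pm2^j)=0$ for all $j\in\mathbb Z$. Every bounded initial datum has a unique bounded entropy solution of \eqref{CL}. The solution maps preserve order and integral and are contractions in $L^1(\pi)$. Their continuous extension to $L^1(\pi)$ again yields entropy solutions. If $\phi(k)=0$, then $G_k(t):=\int(z(t)-k)_+\dd\pi$ satisfies
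\begin{equation}\label{Gk}
G_k(s)-G_k(t)=\mu_k((s,t)\times M)\ge0,\qquad 0\le s\le t .
\end{equation}
\end{lem}
\begin{proof}
See Appendix.
\end{proof}

By the closed-loop solution we always mean this one. The constants $-1$ and $0$ are solutions. Hence $\rho(t,\cdot)$ remains a probability density and $\|z(t)\|_1$ is nonincreasing. In particular, $\pi$ is Lyapunov stable in $L^1$.

\section{Pointwise density feedback}\label{sec:law}

\subsection{The feedback law}

We call $[k-\delta,k+\delta]$ a \emph{gate with input} $w\in\R^m$ if
\[
\phi(\xi)=(\xi-k)w\qquad\text{for }|\xi-k|\le\delta .
\]
Inside a gate, \eqref{CL} is linear transport along $X_w:=X_0+gw$. We place $m+1$ gates in every dyadic interval.

Fix $\eps>0$ and $\sigma\in C_c^\infty((-2,2))$ with $\sigma(\xi)=\xi$ on $[-1,1]$ and $|\sigma'|\le2$. Let
\[
\delta_0=\frac1{4m+4},\qquad k_i=1+(4i+2)\delta_0,\qquad
P(\xi)=\eps\delta_0\sum_{i=0}^m\sigma\Big(\frac{\xi-k_i}{\delta_0}\Big)e_i .
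\]
The summands have disjoint compact supports in $(1,2)$. Define
\begin{equation}\label{phi}
\phi_{\rm L}(\xi)=\operatorname{sgn}(\xi)\sum_{j\in\mathbb Z}2^jP(2^{-j}|\xi|),\qquad
\phi_{\rm S}(\xi)=\sum_{j\in\mathbb Z}2^{j-j^2}P(2^{-j}\xi).
\end{equation}
Both functions are $2\eps$-Lipschitz, vanish at $0$, and vanish near each $\pm2^j$. Therefore \eqref{law} satisfies $|u-v|\le2\eps$. For $i=0,\dots,m$, the interval $[2^j,2^{j+1}]$ contains a gate with centre $2^jk_i$ and half-width $2^j\delta_0$. Its input is $\eps e_i$ for $\phi_{\rm L}$ and $2^{-j^2}\eps e_i$ for $\phi_{\rm S}$.

With $\phi_{\rm L}$, the correction $u-v$ is a Lipschitz function of $\rho/\pi$. With $\phi_{\rm S}$ it is a $C^\infty$ function, which vanishes wherever $\rho\le\pi$. Neither function depends on $f$, $g$ or $\pi$.

We need two structural conditions. The \emph{rank condition} holds at $x$ if the Lie algebra generated by $\partial_t+X_0,g_1,\dots,g_m$ spans the tangent space of $\R\times M$ at $(0,x)$. This is the parabolic H\"ormander condition, also known as the strong accessibility rank condition. The second condition is the following.

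\medskip
\textbf{Assumption A3.} Every $r\in L^\infty(\R\times M)$ satisfying $(\partial_t+X_0)r=0$ and $g_1r=\dots=g_mr=0$ in the sense of distributions is constant.
\medskip

Assumption A3 is the LaSalle condition H4 of \cite{WLF}, written for bounded measurable $r=\rho/\pi$ and with $g$ as the diffusion matrix. It holds if the rank condition holds everywhere, since $r$ is then annihilated by all brackets. When $X_0=0$, it says that the flows of the $g_i$ are jointly ergodic.

We compare our laws with arbitrary controllers, including open-loop and centralized ones. Call $\pi$ \emph{asymptotically reachable} if the following holds. For every probability density $\rho_0$ with $\rho_0/\pi$ bounded, there are a measurable $u(t,x)$ and a nonnegative weak solution $\rho\in C([0,\infty);L^1({\rm d}x))$ of \eqref{CE} starting at $\rho_0$, such that $\rho|u-v|$ is integrable on each $[0,T]\times M$ and $\rho(t)\to\pi$ in $L^1({\rm d}x)$.

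\begin{thm}\label{thm:main}
Assume A1 and A2, let $\eps>0$, and suppose that either
\begin{enumerate}
\item[(i)] the rank condition holds at some point, and $\phi=\phi_{\rm L}$; or
\item[(ii)] $X_0=0$, and $\phi=\phi_{\rm S}$.
\end{enumerate}
Then the following statements are equivalent.
\begin{enumerate}
\item[(a)] The target $\pi$ is asymptotically reachable.
\item[(b)] Assumption A3 holds.
\item[(c)] Under \eqref{law}, $\rho(t)\to\pi$ in $L^1({\rm d}x)$ for every initial probability density.
\end{enumerate}
When they hold, ${\rm KL}(\rho_0\|\pi)<\infty$ implies ${\rm KL}(\rho(t)\|\pi)\to0$.
\end{thm}

The proof rests on the estimates of the next subsection.

\subsection{Transport of level sets}\label{subsec:level}

Let $\Phi^w_s$ be the flow of $X_w$, which is complete by A2, and let $b_w=\dv X_w$. The Jacobian of $\Phi_s^w$ with respect to $\pi$ is $\exp\int_0^sb_w(\Phi^w_\tau x)\dd\tau$. Define the \emph{compression}
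\[
c^w_s(x)=\int_0^{|s|}(\varsigma b_w)_-(\Phi^w_{\varsigma\tau}x)\dd\tau,\qquad\varsigma=\operatorname{sgn}s .
\]
The Jacobian is at least $e^{-c^w_s}$.

The first lemma says that $z$ can cross a gate along the flow of that gate only at the cost of dissipation.

\begin{lem}\label{lem:gate}
Let $[k-\delta,k+\delta]$ be a gate with input $w$. Let $t\ge0$ and $s\ge-t$. Let $E$ be the set of $x$ for which one of the numbers $z(t,x)$, $z(t+s,\Phi^w_sx)$ is at least $k+\delta$ and the other is at most $k-\delta$. Then
\[
\int_Ee^{-c^w_s}\dd\pi\le\frac2\delta\,|G_k(t)-G_k(t+s)| .
\]
\end{lem}
\begin{proof}
On the gate, $F(\cdot,\xi)=kX_0+(\xi-k)X_w$ and $\dv F(\cdot,\xi)=(\xi-k)b_w$. Put
\[
y_1=\min\{(z-k)_+,\delta\},\qquad y_2=\min\{(k-z)_+,\delta\}.
\]
Then $y_1=(z-k)_+-(z-k-\delta)_+$ and $y_2=\delta-(z-k+\delta)_++(z-k)_+$. Combining \eqref{entropy} at the levels $k$ and $k\pm\delta$ gives
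\begin{align*}
\partial_ty_1+\dv(y_1X_w)&=\delta b_w\one_{z>k+\delta}+\mu_{k+\delta}-\mu_k,\\
\partial_ty_2+\dv(y_2X_w)&=\delta b_w\one_{z\le k-\delta}+\mu_{k-\delta}-\mu_k .
\end{align*}
We have $y_i=\delta$ wherever the corresponding indicator is nonzero. Thus
\begin{equation}\label{super}
\partial_ty_i+\dv(y_iX_w)\ge-(b_w)_-\,y_i-\mu_k,\qquad i=1,2.
\end{equation}

Let $s>0$ and $\varphi\in C_c^\infty(M;[0,1])$. On $[t,t+s]\times M$, the function
\[
\psi(\tau,x)=\varphi(\Phi^w_{t+s-\tau}x)\exp\big(-c^w_{t+s-\tau}(x)\big)
\]
is Lipschitz, compactly supported and $[0,1]$-valued. It satisfies $(\partial_\tau+X_w)\psi=(b_w)_-\psi$. Testing \eqref{super} with $\psi$ and using \eqref{Gk}, we obtain
\[
\int y_i(t)\,e^{-c^w_s}\,\varphi\circ\Phi^w_s\dd\pi\le\int y_i(t+s)\,\varphi\dd\pi+G_k(t)-G_k(t+s).
\]
By bounded convergence this holds for every measurable $\varphi:M\to[0,1]$. Take $\varphi=\one_{z(t+s)\le k}$ for $i=1$ and $\varphi=\one_{z(t+s)\ge k}$ for $i=2$. In both cases the integral on the right vanishes. Adding the two inequalities proves the claim for $s>0$.

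For $s<0$, apply the result on $[t+s,t]$ and substitute $x'=\Phi^w_sx$. Since $b_w+(b_w)_-=(-b_w)_-$, we have $e^{-c^w_{-s}(x')}\dd\pi(x')=e^{-c^w_s(x)}\dd\pi(x)$, and the claim follows.
\end{proof}

We now concatenate flows. A \emph{word of length} $N$ is a list
\[
\gamma=((w_1,s_1),\dots,(w_N,s_N)),\qquad w_l\in\{\eps e_0,\dots,\eps e_m\},\quad s_l\in\R .
\]
Negative durations are allowed. Put $\gamma_0={\rm id}$ and $\gamma_l=\Phi^{w_l}_{s_l}\circ\gamma_{l-1}$, and write $\gamma x$ for $\gamma_Nx$. Let $\mathcal J_\gamma$ be the Jacobian of this map with respect to $\pi$, and let
\[
\tau_\gamma=\sum_ls_l,\qquad|\gamma|=\sum_l|s_l|,\qquad c_\gamma=\sum_lc^{w_l}_{s_l}\circ\gamma_{l-1}.
\]
A word is \emph{balanced} if $\tau_\gamma=0$. The balanced words define a group $\Gamma$ of diffeomorphisms of $M$. Finally, set
\[
\mathcal G_j(t)=\sum_{i=0}^m\int(|z(t)|-2^jk_i)_+\dd\pi,\qquad j\in\mathbb Z .
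\]
By conservation of mass, $\mathcal G_j$ differs by a constant from $\sum_i(G_{2^jk_i}+G_{-2^jk_i})$. Every term of this sum is nonincreasing.

\begin{lem}\label{lem:chain}
Let $\phi=\phi_{\rm L}$. For a word $\gamma$ of length $N$, $j\in\mathbb Z$ and $t\ge T\ge|\gamma|$, put
\[
E_j(\gamma,t)=\{x:\ z(t,x)\ge2^j,\ z(t+\tau_\gamma,\gamma x)<2^{j-N}\}.
\]
Then
\begin{equation}\label{chain}
\int_{E_j(\gamma,t)}e^{-c_\gamma}\dd\pi\le\frac2{\delta_0}\sum_{l=1}^N2^{l-j}\big[\mathcal G_{j-l}(t-T)-\mathcal G_{j-l}(t+T)\big].
\end{equation}
If $X_0=0$ and $\phi=\phi_{\rm S}$, the same holds with $\tau_\gamma$ and $|\gamma|$ computed from the durations $2^{(j-l)^2}s_l$.
\end{lem}
\begin{proof}
Let $t_l=t+s_1+\dots+s_l$. For $x\in E_j(\gamma,t)$ there is an index $l$ with
\[
z(t_{l-1},\gamma_{l-1}x)\ge2^{j-l+1},\qquad z(t_l,\gamma_lx)<2^{j-l}.
\]
The interval $[2^{j-l},2^{j-l+1}]$ contains a gate with input $w_l$ and half-width $2^{j-l}\delta_0$. So $\gamma_{l-1}x$ lies in the set $E^{(l)}$ that Lemma \ref{lem:gate} associates with this gate, the time $t_{l-1}$ and the duration $s_l$. The Jacobian of $\gamma_{l-1}$ is at least $\exp(-\sum_{q<l}c^{w_q}_{s_q}\circ\gamma_{q-1})$. Hence
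\[
\int_{\gamma_{l-1}^{-1}E^{(l)}}e^{-c_\gamma}\dd\pi\le\int_{E^{(l)}}e^{-c^{w_l}_{s_l}}\dd\pi .
\]
Apply Lemma \ref{lem:gate} and sum over $l$. For the last assertion, note that when $X_0=0$ we have $\Phi^{aw}_{s/a}=\Phi^w_s$ and $c^{aw}_{s/a}=c^w_s$ for all $a>0$.
\end{proof}

The last ingredient is a Doeblin bound of the kind used in \cite{BH,BLMZ}.

\begin{lem}\label{lem:doeblin}
Suppose the rank condition holds at $x_0$. Then the orbit $O=\Gamma x_0$ is open. For each compact $K\subset O$ there is a finite measure $\nu$, carried by balanced words with bounded length and bounded $|\gamma|$, such that
\begin{equation}\label{doeblin}
\pi(S\cap K)\,\pi(D\cap K)\le\int\!\!\int_{S\cap\gamma^{-1}D}e^{-c_\gamma}\dd\pi\dd\nu(\gamma)
\end{equation}
for all Borel sets $S,D\subset M$.
\end{lem}
\begin{proof}
The fields $\partial_t+X_{\eps e_i}$, $0\le i\le m$, are bracket generating at $(0,x_0)$. By Krener's construction \cite{Krener}, there is a word at which the map from the durations to $(\tau_\gamma,\gamma x_0)\in\R\times M$ is a submersion. Submersivity survives concatenation with other words on either side, with the initial point moved accordingly. Hence any $x,y\in O$ are joined by a balanced word at which the map from the durations to $(\tau_\gamma,\gamma x)$ is a submersion. On the hyperplane $\sum s_l=0$, the map $s\mapsto\gamma x$ is then a submersion onto a neighbourhood of $y$. In particular, $O$ is open.

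By the inverse function theorem with parameters, there are neighbourhoods $U\ni x$ and $U'\ni y$, and a multiple $\nu_{x,y}$ of Lebesgue measure on a ball in that hyperplane, such that
\[
\nu_{x,y}\{\gamma:\gamma x'\in D\}\ge\pi(D\cap U')\qquad\text{for all }x'\in U\text{ and all }D .
\]
Cover $K\times K$ by finitely many sets $U\times U'$ and add the corresponding measures. The sum $\nu$ satisfies $\nu\{\gamma:\gamma x\in D\}\ge\pi(D\cap K)$ for all $x\in K$. The compression $c_\gamma(x)$ is bounded for $x\in K$ and $\gamma$ in the support of $\nu$. Multiplying $\nu$ by a constant and integrating over $x\in S\cap K$ gives \eqref{doeblin}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

The implication (c) $\Rightarrow$ (a) is immediate, because $|u-v|\le2\eps$.

\emph{Step 1}: (a) $\Rightarrow$ (b). This step uses only A1 and A2. Let $r$ be a nonconstant bounded solution of the equations in A3. Then $r(t)=r_0\circ\Phi^0_{-t}$ for some nonconstant $r_0$.

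In a chart, let $r_\alpha$ be a mollification of $r$. By the commutator lemma \cite[Lemma II.1]{DL}, $(\partial_t+X_0)r_\alpha$ and $g_ir_\alpha$ tend to zero in $L^1_{\rm loc}$. They are also locally bounded uniformly in $\alpha$, because $r$ is bounded and the fields are smooth. Test \eqref{CE} with $r_\alpha$ times a test function and pass to the limit. This shows that $\rho r$ solves \eqref{CE} whenever $\rho$ does and $\rho|u-v|$ is locally integrable.

Cutoffs of the form $\chi(W/R)$, $R\to\infty$, now show that $\int\rho(t)r(t)\dd x$ is constant for every solution admitted in (a). By A1, $\int r(t)\dd\pi$ is constant too. Therefore
\[
\|r\|_\infty\int|\rho(t)-\pi|\dd x\ge\Big|\int(\rho_0-\pi)r_0\dd x\Big| .
\]
The right side is positive for $\rho_0=\pi(1+\eta(r_0-\int r_0\dd\pi))$ with small $\eta>0$. So (a) fails.

\emph{Step 2}: A3 makes $\Gamma$ ergodic. Let $E$ be invariant under each element of $\Gamma$ up to null sets, and put $r(t,x)=\one_E(\Phi^0_{-t}x)$. For $w=\eps e_i$, the map $\Phi^0_{-t-s}\circ\Phi^w_s\circ\Phi^0_t$ belongs to $\Gamma$. Thus $r(t+s,\Phi^w_sx)=r(t,x)$ almost everywhere, and $(\partial_t+X_w)r=0$. By A3, $\pi(E)\in\{0,1\}$.

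\emph{Step 3}: Assume (b), and suppose that (c) fails for some initial density. Since $\|z(t)\|_1$ is nonincreasing and $\int z\dd\pi=0$, there is $a>0$ with $\|z(t)_+\|_1=\|z(t)_-\|_1\ge a$ for all $t$. Choose integers $j$ and $j'\ge0$ with $2^j\le a/4$ and $G_{2^{j'}}(0)\le a/4$. Define the surplus and deficit sets
\[
S_t=\{z(t)\ge2^j\},\qquad D_t=\{z(t)<0\}.
\]
We have $z_+\le2^j+2^{j'}\one_{S_t}+(z-2^{j'})_+$ and $z_-\le\one_{D_t}$. By \eqref{Gk},
\begin{equation}\label{big}
\pi(S_t)\ge\kappa,\qquad\pi(D_t)\ge\kappa,\qquad\text{where }\kappa=2^{-j'-1}a .
\end{equation}
Each $\mathcal G_{j-l}$ is nonnegative and nonincreasing. So for fixed $N$ and $T$, the right side of \eqref{chain} tends to zero as $t\to\infty$.

\emph{Step 4}: Contradiction in case (i). The open orbit $O$ of Lemma \ref{lem:doeblin} has full measure by Step 2. Choose a compact $K\subset O$ with $\pi(K)\ge1-\kappa/2$. For balanced $\gamma$ we have $S_t\cap\gamma^{-1}D_t\subset E_j(\gamma,t)$. By \eqref{big}, \eqref{doeblin} and \eqref{chain},
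\[
\frac{\kappa^2}4\le\int\!\!\int_{E_j(\gamma,t)}e^{-c_\gamma}\dd\pi\dd\nu(\gamma)\longrightarrow0,
\]
which is absurd.

\emph{Step 5}: Contradiction in case (ii). Here $F(\cdot,\xi)=0$ for $\xi\le0$. Subtracting \eqref{CL} from \eqref{entropy} at $k=0$ gives $\partial_tz_-=-\mu_0\le0$. Hence the sets $D_t$ decrease, up to null sets, to a set $D$ with $\pi(D)\ge\kappa$.

The essential union of the sets $\gamma^{-1}D$, $\gamma\in\Gamma$, is invariant, so it has full measure by Step 2. Finitely many of these sets therefore cover a set of measure at least $1-\kappa/2$. For each of them, $S_t\cap\gamma^{-1}D\subset E_j(\gamma,t)$ up to a null set. Lemma \ref{lem:chain} and the positivity of $e^{-c_\gamma}$ give $\pi(S_t\cap\gamma^{-1}D)\to0$. Thus $\limsup\pi(S_t)\le\kappa/2$, contrary to \eqref{big}. This completes the proof of (b) $\Rightarrow$ (c).

\emph{Step 6}: Convergence in entropy. For an integer $q\ge1$ let
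\[
\Psi_q(\xi)=q(\xi-2^q)_++\sum_{j\ge q}(\xi-2^j)_+ .
\]
Then $\Psi_q(\xi)\le\xi(1+\log_2\xi)\one_{\xi>2^q}$, and $\Psi_q(\xi)\ge\frac12\xi\lfloor\log_2\xi\rfloor$ for $\xi\ge2^{q+1}$. By \eqref{Gk},
\[
\sup_t\int\Psi_q(z(t))\dd\pi\le\int\Psi_q(z(0))\dd\pi .
\]
If ${\rm KL}(\rho_0\|\pi)<\infty$, the right side tends to zero as $q\to\infty$. The functions $(1+z(t))\ln(1+z(t))$ are thus uniformly integrable. They tend to zero in measure by (c), so their integrals tend to zero. \qed

\begin{rem}
Case (ii) includes systems that are not controllable. Consider $\dot x=u\,\omega$ on the torus $\mathbb T^n$, with a single input and a vector $\omega$ whose entries are rationally independent. Each agent is confined to a line, but A3 holds. So the smooth law stabilizes every smooth positive target in $L^1$.
\end{rem}

\section{Exponential stabilization}\label{sec:exp}

\subsection{Exponential convergence}

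The function $\phi_{\rm L}$ satisfies $\phi_{\rm L}(2\xi)=2\phi_{\rm L}(\xi)$, so small errors evolve just like large ones. To turn this into a uniform rate, we must control errors located far away.

\medskip
\textbf{Assumption A4.} There is an integer $N_0$ with the following property. For every $\Lambda>1$ there are a compact set $K$, a constant $C_\Lambda$, and at most $N_0$ words of length at most $N_0$, such that each $x\notin K$ satisfies
\[
\mathcal J_\gamma(x)\ge\Lambda\qquad\text{and}\qquad c_\gamma(x)\le C_\Lambda
\]
for one of these words.
\medskip

The words need not be balanced. The assumption says that a remote set can be moved, with a bounded number of switches, onto a set of much larger probability. It holds trivially when $M$ is compact.

\begin{thm}\label{thm:exp}
Assume A1, A2, A4, and the rank condition at every point. Let $\phi=\phi_{\rm L}$ with any $\eps>0$, and let $1<p<\infty$. There are $C,\lambda>0$ such that, under \eqref{law},
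\begin{equation}\label{expdecay}
\Big\|\frac{\rho(t)}\pi-1\Big\|_p\le Ce^{-\lambda t}\Big\|\frac{\rho_0}\pi-1\Big\|_p,\qquad t\ge0,
\end{equation}
for every probability density $\rho_0$ with $\rho_0/\pi\in L^p(\pi)$. Moreover, the control effort $\int_0^\infty\|u-v\|_p\dd t$ is finite.
\end{thm}

\subsection{Proof of Theorem \ref{thm:exp}}

We use the Lyapunov function
\[
V(t)=\sum_{j\in\mathbb Z}2^{j(p-1)}\mathcal G_j(t).
\]
It is nonincreasing. Since $p>1$, the three quantities $V(t)$, $\|z(t)\|_p^p$ and $\sum_j2^{jp}\pi\{|z(t)|\ge2^j\}$ are comparable, with constants depending only on $p$ and $m$.

For $t\ge T$, write $\Delta=V(t-T)-V(t+T)$. Multiply \eqref{chain} by $2^{jp}$ and sum over $j$. For any word of length $N$ with $|\gamma|\le T$, this gives
\begin{equation}\label{summed}
\sum_j2^{jp}\int_{E_j(\gamma,t)}e^{-c_\gamma}\dd\pi\le\frac2{\delta_0}\sum_{l=1}^N2^{lp}\,\Delta .
\end{equation}

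We claim that for each $\eta>0$ there are $T_\eta$ and $C_\eta$, independent of the solution, with the following property. If $t\ge T\ge T_\eta$, $a\ge0$ and $\pi\{z(t)\le a\}\ge1/2$, then
\begin{equation}\label{claim}
\|z(t)_+\|_p^p\le C_\eta(a^p+\Delta)+\eta V(t-T).
\end{equation}
Steps 1 and 2 prove this claim, with $T_\eta$ a bound on $|\gamma|$ for the words used there. Put $S_j=\{z(t)\ge2^j\}$.

\emph{Step 1}: The remote part. Take $\Lambda>1$, with $K$ and the words given by A4. For such a word let $U_\gamma=\{\mathcal J_\gamma\ge\Lambda,\ c_\gamma\le C_\Lambda\}$. A point of $S_j$ either lies in $E_j(\gamma,t)$ or is mapped by $\gamma$ into $\{z(t+\tau_\gamma)\ge2^{j-N_0}\}$. Thus
\[
\pi(S_j\cap U_\gamma)\le e^{C_\Lambda}\int_{E_j(\gamma,t)}e^{-c_\gamma}\dd\pi+\frac1\Lambda\,\pi\{z(t+\tau_\gamma)\ge2^{j-N_0}\}.
\]
Sum over the words and over $j$, and use \eqref{summed} and $V(t+\tau_\gamma)\le V(t-T)$. We get
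\[
\sum_j2^{jp}\pi(S_j\setminus K)\le C'_\Lambda\Delta+\frac{C_*}\Lambda V(t-T),
\]
where $C_*$ depends only on $p$, $m$ and $N_0$. Fix $\Lambda$ so large that the last term contributes at most $\eta V(t-T)$ to \eqref{claim}.

\emph{Step 2}: The compact part. Enlarge $K$ so that $\pi(K)\ge3/4$. All orbits of $\Gamma$ are open and $M$ is connected, so there is only one orbit. Let $\nu$ be given by Lemma \ref{lem:doeblin}, and let $N$ bound the length of its words.

The set $D=\{z(t)\le a\}$ satisfies $\pi(D\cap K)\ge1/4$. If $2^{j-N}>a$, then $S_j\cap\gamma^{-1}D\subset E_j(\gamma,t)$ for these words, and \eqref{doeblin} gives
\[
\pi(S_j\cap K)\le4\int\!\!\int_{E_j(\gamma,t)}e^{-c_\gamma}\dd\pi\dd\nu(\gamma).
\]
By \eqref{summed}, these indices contribute at most a constant times $\Delta$ to $\sum_j2^{jp}\pi(S_j\cap K)$. The remaining indices contribute at most $2(2^Na)^p$. This proves \eqref{claim}.

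\emph{Step 3}: Contraction. Since $F$ is odd in $\xi$, the function $-z$ is also an entropy solution, with the same $V$. The bound $z\ge-1$ was not used in proving \eqref{claim}, so \eqref{claim} applies to $-z$ as well. Replacing $z$ by $-z$ if necessary, assume that $\pi\{z(t)\le0\}\ge1/2$.

Let $\eta,\eta'>0$ and $T=\max\{T_\eta,T_{\eta'},1\}$. Apply \eqref{claim} to $z$ with the parameter $\eta'$ and $a=0$. Then apply it to $-z$ with the parameter $\eta$ and
\[
a=2\|z(t)_-\|_1=2\|z(t)_+\|_1\le2\|z(t)_+\|_p ,
\]
which is admissible by Markov's inequality. The result is
\[
\|z(t)\|_p^p\le(1+2^pC_\eta)\big(C_{\eta'}\Delta+\eta'V(t-T)\big)+C_\eta\Delta+\eta V(t-T).
\]
Choose first $\eta$ and then $\eta'$ small enough. We obtain $V(t+T)\le V(t)\le C\Delta+\frac12V(t-T)$, that is,
\[
V(t+T)\le\frac{C+1/2}{C+1}\,V(t-T).
\]
Iteration and the monotonicity of $V$ give \eqref{expdecay}. Finally, $|\phi(z)|\le2\eps\min\{|z|,1+z\}$ implies $|u-v|\le4\eps|z|$, which bounds the control effort. \qed

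\subsection{A kink is not enough}

Linearization excludes exponential stability for differentiable laws \cite{ECB}. One might hope to avoid this obstruction with a simple kink, such as $\phi(\xi)=|\xi|w$. We show that this fails in dimension at least two.

Consider any static pointwise law $u(x,\rho)$ for which $\pi$ is an equilibrium. Its error equation is $\partial_tz+\dv F(x,z)=0$, with
\[
F(x,\xi)=(1+\xi)\big(f+gu(x,(1+\xi)\pi)\big)-\big(f+gu(x,\pi)\big).
\]

\begin{thm}\label{thm:nogo}
Let $M$ be compact, $n\ge2$ and $1<p<\infty$. Suppose that $F$ is continuous and that $\|F(\cdot,\xi)\|_{C^1}\le L|\xi|$ for some $L$. Suppose also that $F(\cdot,\xi)/\xi$ converges uniformly to a $C^1$ vector field $Z$, either as $\xi\downarrow0$ or as $\xi\uparrow0$. Then for every $T>0$ there are smooth $z_0\ne0$ of mean zero, arbitrarily small in $L^\infty$, such that every bounded entropy solution starting at $z_0$ satisfies
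\[
\|z(T)\|_p\ge\tfrac12\|z_0\|_p .
\]
In particular, \eqref{expdecay} fails even for small initial errors.
\end{thm}
\begin{proof}
We treat the case $\xi\downarrow0$. The other case follows by changing the sign of $z$. Constants may depend on $T$.

Integrate \eqref{entropy} over $M$, and use conservation of mass and $\int\dv F(\cdot,k)\dd\pi=0$. For $k>0$ we obtain
\[
\frac{\rm d}{{\rm d}t}\int(\pm z-k)_+\dd\pi\le Ck\,\pi\{\pm z\ge k\}.
\]
Integration against $k^{q-2}\dd k$ and Gronwall's lemma yield
\begin{equation}\label{Lq}
\|z(t)_\pm\|_q\le C\|(z_0)_\pm\|_q,\qquad t\le T,\quad q=2,3 .
\end{equation}

Let $\Phi_t$ be the flow of $Z$. The Jacobian of $\Phi_T$ with respect to $\pi$ has mean one, so it is at most one at some point. In a chart centred there, let $\beta(x)=\exp(-1/(1-|x/\ell|^2))$ for $|x|<\ell$, and $\beta=0$ elsewhere. For small $\ell,\alpha>0$ set
\[
z_0=\alpha\Big(\beta-\int\beta\dd\pi\Big),\qquad\psi(t)=\beta^{p-1}\circ\Phi_{-t}.
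\]
Then $|\nabla\psi|\le C/\ell$, and $\psi(t)$ is supported in a set of measure at most $C\ell^n$. By \eqref{Lq}, $\|z_+\|_2\le C\alpha$ and $\|z_-\|_3\le C\alpha\ell^n$.

For every $\eta>0$ there is $C_\eta\ge1$ such that
\[
|F(\cdot,\xi)-\xi Z|\le\eta\xi_++C_\eta\xi_+^2+C\xi_- .
\]
Since $(\partial_t+Z)\psi=0$, testing the equation with $\psi$ and using H\"older's inequality gives
\[
\Big|\int z(T)\psi(T)\dd\pi-\int z_0\psi(0)\dd\pi\Big|\le C\,\frac{\eta\alpha+C_\eta\alpha^2}\ell+C\alpha\ell^n\,\ell^{2n/3-1}.
\]
Take $\eta=\ell^{n+2}$ and $\alpha\le\ell^{n+2}/C_\eta$. As $n\ge2$, the right side is $o(\alpha\ell^n)$ when $\ell\to0$.

On the other hand, $\|\beta\|_p^p$ is of order $\ell^n$, and
\[
\int z_0\psi(0)\dd\pi=(1+o(1))\alpha\|\beta\|_p^p,\qquad\|z_0\|_p=(1+o(1))\alpha\|\beta\|_p .
\]
By the choice of the centre of the chart, $\|\psi(T)\|_{p/(p-1)}\le(1+o(1))\|\beta\|_p^{p-1}$. H\"older's inequality now gives $\|z(T)\|_p\ge(1-o(1))\|z_0\|_p$.
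\end{proof}

\section{Linear systems and Gaussian targets}\label{sec:lin}

Let $\dot x=Ax+Bu$ on $\R^n$, and let $\pi$ be the centred Gaussian with covariance $\Sigma\succ0$. The criterion of \cite[Corollaries 1 and 2]{WLF} for exponential stabilization by score feedback is that $(A,B)$ be controllable and that
\begin{equation}\label{ME}
A\Sigma+\Sigma A^\top+B\Theta+\Theta^\top B^\top+BB^\top=0
\end{equation}
have a solution $\Theta$. The same criterion governs pointwise feedback.

\begin{cor}\label{cor:lin}
The following statements are equivalent.
\begin{enumerate}
\item Assumption A1 holds with some $v$ of at most linear growth, and $\pi$ is asymptotically reachable.
\item The pair $(A,B)$ is controllable and \eqref{ME} has a solution.
\item Assumption A1 holds with a linear $v$, and for every $\eps>0$ there are $C,\lambda>0$ such that \eqref{law} with $\phi=\phi_{\rm L}$ gives, for all $\rho_0$,
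\[
{\rm KL}(\rho(t)\|\pi)\le\chi^2(\rho(t)\|\pi)\le Ce^{-\lambda t}\chi^2(\rho_0\|\pi).
\]
\end{enumerate}
In statement 3 one may take $v(x)=(\Theta+\frac12B^\top)\Sigma^{-1}x$.
\end{cor}
\begin{proof}
The implication 3) $\Rightarrow$ 1) is immediate.

1) $\Rightarrow$ 2). Testing $\dv X_0=0$ with $xx^\top$ gives \eqref{ME} for $\Theta=\int vx^\top\dd\pi-\frac12B^\top$. Assumption A2 holds by linear growth, so A3 holds by Step 1 in the proof of Theorem \ref{thm:main}. If some $q\ne0$ were orthogonal to the controllable subspace, the function $r=\tanh(q^\top e^{-At}x)$ would violate A3.

2) $\Rightarrow$ 3). With the stated $v$ we have $X_0=A_0x$, where $A_0\Sigma+\Sigma A_0^\top=0$. This gives A1, and A2 holds by linear growth. The pair $(A_0,B)$ is controllable, so the rank condition holds everywhere. It remains to check A4.

We have $b_w(x)=-w^\top B^\top\Sigma^{-1}x$ and $\Sigma^{-1}e^{A_0\tau}=e^{-A_0^\top\tau}\Sigma^{-1}$. By controllability, for each unit vector $\omega$ there are $i$ and $\tau$ with $b_{\eps e_i}(e^{A_0\tau}\omega)\ne0$. Let $\varsigma$ be the sign of this number. By continuity there are $s,\kappa>0$ such that
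\[
\varsigma b_{\eps e_i}(e^{A_0\tau'}x)\ge\kappa|x|
\]
whenever $|\tau'-\tau|\le s$ and $x$ lies in a conic neighbourhood of $\omega$.

Consider the word $\gamma=((0,\tau),(\eps e_i,\varsigma s))$. Its first leg preserves $\pi$. On its second leg the trajectory stays within a bounded distance of $e^{A_0\tau'}x$. For large $x$ in the cone, therefore, $c_\gamma(x)=0$ and $\mathcal J_\gamma(x)\ge e^{s\kappa|x|/2}$. Finitely many cones cover the unit sphere, so A4 holds. Apply Theorem \ref{thm:exp} with $p=2$.
\end{proof}

\begin{rem}
The estimate in \cite{WLF} has ${\rm KL}(\rho_0\|\pi)$ on the right side. No bounded correction to the linear $v$ can achieve that. The mean $\bar x$ obeys $\dot{\bar x}=A_0\bar x+O(\eps)$, so $|\Sigma^{-1/2}\bar x|$ decreases at most linearly in time. On the other hand, ${\rm KL}(\rho\|\pi)\ge\frac12|\Sigma^{-1/2}\bar x|^2$, with equality for translates of $\pi$.
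\end{rem}

\section{Nonlinear examples}\label{sec:examples}

The first two systems are taken from \cite{WLF} and the third from \cite{ECB}. Throughout this section, $\phi=\phi_{\rm L}$, $\eps>0$ is arbitrary, and $1<p<\infty$.

\subsection{The kinetic model}

Consider $\dot x=y$, $\dot y=u$ with $x,y\in\R^d$. Let $\pi\propto e^{-U(x)-|y|^2/2}$, where $U$ is smooth and $e^{-U}$ is integrable.

\begin{prop}
If $\nabla^2U$ is bounded and $|\nabla U(x)|\to\infty$ as $|x|\to\infty$, then \eqref{law} with $v=-\nabla U$ satisfies \eqref{expdecay}.
\end{prop}
\begin{proof}
The field $X_0$ is Hamiltonian and has linear growth, which gives A1 and A2. The rank condition follows from $[\partial_{y_i},X_0]=\partial_{x_i}$.

For A4, note that $b_{\eps e_i}=-\eps y_i$. The quantity $R=|y|+|\nabla U(x)|$ tends to infinity with $(x,y)$. Suppose $R\ge1$ at the initial point. By Gronwall's lemma, $|\dot y|\le CR$ along any word with $|\gamma|\le2$. Along the flow of $X_0$ we have
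\[
y(\tau)=y-\tau\nabla U(x)+O(\tau^2R).
\]
Hence $\max\{|y(0)|,|y(\tau)|\}\ge\tau R/4$ for a small fixed $\tau>0$.

So at some time $\tau'\in\{0,\tau\}$, some component satisfies $|y_i|\ge\tau R/(4\sqrt d)$. Under $X_{\eps e_i}$ it keeps at least half of this size for a small fixed time $s$, in both time directions. One of the $4d$ words $((0,\tau'),(\eps e_i,\pm s))$ therefore has $c_\gamma=0$ and $\ln\mathcal J_\gamma\ge\eps s\tau R/(8\sqrt d)$. Theorem \ref{thm:exp} applies.
\end{proof}

No convexity of $U$ is required. After a rescaling, the proposition covers the Gaussian mixture simulated in \cite[Example 1]{WLF}.

\subsection{Unicycle}

On $\R^2\times S^1$ consider
\[
\dot x=u_1\cos\theta,\qquad\dot y=u_1\sin\theta,\qquad\dot\theta=u_2,
\]
with the target $\pi\propto\exp(-\frac12(x^2+y^2)+\cos\theta)$.

\begin{prop}
The law \eqref{law} with $v=0$ satisfies \eqref{expdecay}.
\end{prop}
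\begin{proof}
Here $X_0=0$, and A2 holds with $W=\ln(1+x^2+y^2)$. The fields $g_1,g_2,[g_1,g_2]$ are linearly independent everywhere. Moreover,
\[
\dv g_1=-(x\cos\theta+y\sin\theta),\qquad\dv g_2=-\sin\theta .
\]
Consider the four words that make either no turn or a quarter turn, and then drive a unit distance forward or backward. The turn contributes a bounded amount to $c_\gamma$ and to $\ln\mathcal J_\gamma$. For one of the four words, the logarithm of the Jacobian grows during the drive at a rate of at least $\sqrt{(x^2+y^2)/2}-1$ per unit distance. This gives A4.
\end{proof}

\subsection{Fully actuated agents in a bounded domain}

Let $\Omega\subset\R^n$ be a bounded connected open set with smooth boundary. The velocity of each agent is its input, and the flux through $\partial\Omega$ must vanish. Choose $\zeta\in C^\infty(\overline\Omega)$ with $0<\zeta\le1$ in $\Omega$, and with $\zeta=0$ and $\nabla\zeta\ne0$ on $\partial\Omega$. Take $m=n+1$ and $g=\zeta\,[\,I_n,\ \nabla\zeta\,]$.

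\begin{prop}
For every target $\pi$ that is smooth and positive on $\overline\Omega$, the velocity law
\[
\dot x=g(x)\,\frac\pi\rho\,\phi_{\rm L}\Big(\frac\rho\pi-1\Big)
\]
vanishes on $\partial\Omega$ and satisfies \eqref{expdecay}. For $\rho_0\in L^2(\Omega)$, its $L^2$ norm is integrable in time.
\end{prop}
\begin{proof}
Take $M=\Omega$, $X_0=0$ and $W=-\ln\zeta$. Then A1, A2 and the rank condition hold. In a collar $\{\zeta\le\zeta_0\}$ we have $\dv g_{n+1}=|\nabla\zeta|^2+O(\zeta)\ge\kappa>0$.

Given $\Lambda$, let $\gamma=((\eps e_{n+1},s))$ with $s=\ln\Lambda/(\eps\kappa)$. Since $\zeta$ grows at most exponentially along the flow, a trajectory that starts close enough to $\partial\Omega$ stays in the collar up to time $s$. For such initial points $c_\gamma=0$ and $\mathcal J_\gamma\ge\Lambda$. Thus A4 holds with $N_0=1$.
\end{proof}

This law is a function of $x$, $\rho(t,x)$ and $\pi(x)$ only, which is the form considered in \cite{ECB}. It escapes the linearization argument of that paper because $\phi_{\rm L}$ has no derivative at $0$. With $\phi_{\rm S}$ in place of $\phi_{\rm L}$ the law is smooth, and Theorem \ref{thm:main} still gives convergence in $L^1$.

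\section{Conclusion}

The score in the controller of Wu, Lin and Feng can be replaced by a small function of the local density value, with shocks taking over the role of diffusion. For targets that a state feedback keeps stationary, and under a growth bound, no target that can be reached in $L^1$ is lost, provided the system is driftless or satisfies the rank condition at one point. Exponential convergence is retained in the linear Gaussian case and in the nonlinear examples above, with a law that oscillates near the equilibrium.

Our results concern the continuum model, and the rates are not explicit. We have not treated finite ensembles with estimated densities, nor systems with drift for which the rank condition fails everywhere. We also do not know whether a $C^\infty$ pointwise law always exists in case (i) of Theorem \ref{thm:main}.

\section{Appendix}

We use Kruzhkov's theorem in the following form.

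\medskip
\noindent\textbf{Theorem A1} (\cite{Kr}; see also \cite{KR})\textbf{.} \emph{On $\R^n$ with Lebesgue measure, let $F(x,\xi)=\sum_i\phi_i(\xi)Y_i(x)$ be a finite sum, where the $Y_i$ are smooth compactly supported vector fields and the $\phi_i$ are Lipschitz with $\phi_i(0)=0$. Every bounded initial datum has an entropy solution in $C([0,\infty);L^1_{\rm loc})$ that is bounded on bounded time intervals. Any two locally bounded entropy solutions on an open set satisfy there}
\begin{equation}\label{kato}
\partial_t(z-\tilde z)_++\operatorname{div}\big[\one_{z>\tilde z}(F(\cdot,z)-F(\cdot,\tilde z))\big]\le0 .
\end{equation}

Kruzhkov states his results for smooth $\phi_i$. For fluxes of this product form, the doubling of variables and the $L^\infty$ and $BV$ bounds involve the $\phi_i$ only through their Lipschitz constants. The Lipschitz case follows by mollification.

\begin{proof}[Proof of Lemma \ref{lem:wp}]
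Every point of $M$ has a chart in which $\pi$ is Lebesgue measure. So \eqref{kato} holds on $M$ with $\dv$ in place of $\operatorname{div}$. It implies a local propagation speed that is independent of the data. If the vector fields have compact support, the solutions given by Theorem A1 in finitely many charts can therefore be glued over a fixed short time. Iterating gives a global solution.

In general, A2 provides a constant $C$ with $|(F(\cdot,\xi)-F(\cdot,\xi'))W|\le C|\xi-\xi'|$. Test \eqref{kato} with nonincreasing functions of $W+Ct$. This gives
\[
\int_{W\le R}(z-\tilde z)_+(t)\dd\pi\le\int_{W\le R+Ct}(z-\tilde z)_+(0)\dd\pi .
\]
Hence the solutions for vector fields cut off farther and farther out agree on larger and larger sets, and they define a solution of \eqref{CL}. Letting $R\to\infty$ gives uniqueness, order preservation and contraction. Comparison with the constant solutions $\pm2^j$ shows that bounded data stay bounded.

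Equation \eqref{CL} passes to limits in $C([0,T];L^1(\pi))$ because $F$ is Lipschitz in $\xi$. So does the sign condition in \eqref{entropy}, at every level $k$ for which the limit satisfies $z\ne k$ almost everywhere. The remaining levels are countable, and they are obtained as decreasing limits of such levels. Finally, test \eqref{CL} and \eqref{entropy} with cutoffs $\chi(W/R)$ and let $R\to\infty$. This gives conservation of mass. It also gives \eqref{Gk}, since $\phi(k)=0$ implies $\dv F(\cdot,k)=0$.
\end{proof}

\end{document}
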